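\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the robustness of nonlinear PI control to first-order actuator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Psillakis proved that a nonlinear PI controller regulates a scalar plant with a time-invariant sector-bounded nonlinearity and unknown control direction in spite of an ignored first-order actuator lag. The lag must be short enough, and the amplitude of the oscillating gain must grow fast enough. This note gives a shorter proof of that theorem. In Li\'enard coordinates the loop has an energy function with no free parameter, and a single integration of its derivative bounds the controller state. Under the same condition on the gain, the proof also covers the limiting value of the actuator time constant and allows a polynomial lower bound in place of the lower sector bound.
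\end{abstract}

\section{Introduction}
\label{intro}

A plant whose input gain has unknown sign can be stabilized by a feedback gain that changes sign repeatedly with growing amplitude. This idea is due to Nussbaum \cite{Nussbaum}. In the classical scheme the argument of the gain is the integral of the squared output, and Georgiou and Smith \cite{GS} showed that a fast parasitic lag can then destabilize the loop. The nonlinear PI method of Ortega, Astolfi and Barabanov \cite{OAB} adds a proportional term to that argument. Psillakis analyzed this method for sector-bounded plants, with a lag at the output in \cite{Ps_output} and with a lag at the input in \cite{Ps_actuator}.

We are concerned with the second case, that is, with the system
\begin{equation}\label{plant}
    \dot y=f(y)+bu,\qquad \epsilon\dot u=u_{nom}-u,
\end{equation}
where $b\neq0$, $\epsilon>0$, and the command $u_{nom}$ is designed as if the lag were absent. Theorem 1 of \cite{Ps_actuator} establishes global boundedness and regulation under a bound on $\epsilon$ and a growth condition on the gain. Its proof, the only one known to us, uses a quadratic form in $(u,y)$ with a cross term and a free weight. The weight is tuned to make the form nonnegative and a state-dependent $2\times2$ matrix positive definite. An indefinite remainder is then estimated with the help of two interlaced sequences of crossing times.

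The proof in Section \ref{main} starts from a different observation: \emph{the actuator state cancels from the derivative of $y+\epsilon bu$}. This variable puts the loop in Li\'enard form, where the cross terms in the derivative of the natural energy cancel exactly. There is no weight to choose and no matrix to test. The resulting scalar inequality is integrated once, up to a first passage time.

The change of variables is the classical one of Li\'enard \cite{Lienard}, and an energy containing the integral of the nonlinearity goes back to Lur'e and Postnikov \cite{LP}. From \cite{Ps_actuator} we keep the idea of bounding $\int y^2$ by the controller state and playing this bound against one stabilizing half-period of the gain. We also keep the final appeal to Barbalat's lemma. No result of \cite{Ps_output} or \cite{Ps_actuator} is used.

\subsection{Nonlinear PI control: setting and nominal case}

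The nonlinearity satisfies
\begin{equation}\label{sector}
    f(y)=\alpha(y)y,\qquad \alpha_1\le\alpha(y)\le\alpha_2\quad\text{for all }y\in\mathbb{R},
\end{equation}
with real constants $\alpha_1,\alpha_2$. The controller is
\begin{equation}\label{PI}
    u_{nom}=\kappa(z)y,\qquad z=\frac12y^2+\lambda\int_0^ty^2(s)\,ds,\qquad \kappa(z)=\beta(z)\cos z.
\end{equation}
Here $\lambda>0$, and $\beta$ is of class $\mathcal{K}_\infty$: continuous, strictly increasing and unbounded on $[0,\infty)$, with $\beta(0)=0$. We take $f$ continuous so that solutions exist; discontinuous $f$ is treated in Remark \ref{borel}. Solutions need not be unique.

In the nominal case $u=u_{nom}$ one has $\dot z=[\alpha(y)+\lambda+b\kappa(z)]y^2$. Hence $z$ cannot rise through a level at which $b\kappa$ is sufficiently negative (see \cite{OAB} and \cite[Section 1.1]{Ps_output}). With the lag, $\kappa$ no longer appears in $\dot z$, and an energy estimate must replace this sign argument.

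\section{Nonlinear PI control: the case of an actuator lag}
\label{main}

The following statement is Theorem 1 of \cite{Ps_actuator}, except that equality is now allowed in (i).

\begin{theorem}\label{thm}
Consider the closed loop \eqref{plant}, \eqref{PI} with $f$ as in \eqref{sector}. Suppose that
\begin{description}
  \item[(i)] $\epsilon(\lambda+\alpha_2)\le1$;
  \item[(ii)] $\displaystyle\lim_{z\to+\infty}\Big[\frac{\beta(z+\delta)}{z}-c\beta(z)\Big]=+\infty$ for all $c,\delta>0$.
\end{description}
Then, for any $y(0)$ and $u(0)$, every maximal solution is defined on $[0,\infty)$, the signals $y,u,z,u_{nom}$ are bounded, and $y(t),u(t),u_{nom}(t)\to0$ as $t\to\infty$.
\end{theorem}

\begin{remark}
For each $c$ the bracket in (ii) is eventually positive, so
\begin{equation}\label{growth}
    \frac{\beta(z+\delta)}{z\beta(z)}\to+\infty\qquad\text{as }z\to+\infty.
\end{equation}
The proof of the theorem needs \eqref{growth} only for $\delta=\pi/2$.
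\end{remark}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Energy inequality.} Put
\[
    v=y+\epsilon bu,\qquad \phi(y)=y-\epsilon f(y),\qquad g(z)=1+\epsilon b\kappa(z).
\]
Since $\dot v=f(y)+b\kappa(z)y$, the loop takes the form
\begin{equation}\label{lienard}
    \epsilon\dot y=v-\phi(y),\qquad \epsilon\dot v=g(z)y-\phi(y).
\end{equation}
By (i), $\phi(y)=(1-\epsilon\alpha(y))y$ has the sign of $y$. Therefore
\[
    V:=\frac12v^2+\int_0^y\phi(s)\,ds\ \ge\ 0,
\]
and \eqref{lienard} gives
\[
    \epsilon\dot V=v(gy-\phi)+\phi(v-\phi)=g\,yv-\phi^2.
\]
The first equation of \eqref{lienard} and $\dot z=y\dot y+\lambda y^2$ show that $yv=\epsilon(\dot z+\rho y^2)$, where $\rho:=1/\epsilon-\lambda-\alpha(y)$. By (i) and \eqref{sector}, we have $0\le\rho\le\bar\rho:=1/\epsilon-\lambda-\alpha_1$. Thus
\begin{equation}\label{energy}
    \dot V\le g(z)\dot z+g(z)\rho y^2.
\end{equation}

\emph{Boundedness of $z$.} Take any $a\ge z(0)$ with $\sin a=\operatorname{sgn}(b)$. Then
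\[
    g(s)=1-\epsilon|b|\beta(s)\sin(s-a).
\]
As $\beta$ is increasing and $\sin(s-a)\ge0$ on $[a,a+\pi]$, we have
\[
    g\le G:=1+\epsilon|b|\beta(a)\qquad\text{on }[0,a+\pi].
\]
On $[a+\frac\pi2,a+\pi]$ we even have $g(s)\le G-\epsilon|b|\beta(a+\frac\pi2)\sin(s-a)$, and the sine has integral $1$ over this interval.

Suppose that $z$ reaches $a+\pi$, and let $T$ be the first time it does. Then $0\le z\le a+\pi$ on $[0,T]$, and $\lambda\int_0^Ty^2dt\le z(T)=a+\pi$. Integrating \eqref{energy} over $[0,T]$ yields
\begin{align}
    0\le V(T)&\le V(0)+\int_{z(0)}^{a+\pi}g(s)\,ds+G\bar\rho\int_0^Ty^2dt\nonumber\\
    &\le V(0)+\Big(1+\frac{\bar\rho}{\lambda}\Big)(a+\pi)G-\epsilon|b|\beta\Big(a+\frac\pi2\Big).\label{barrier}
\end{align}
The first two terms of the last line are $O(a\beta(a))$ as $a\to\infty$. By \eqref{growth}, that line is therefore negative for large $a$. For such an $a$ the time $T$ cannot exist, so $z<a+\pi$ on the whole interval of existence.

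\emph{Convergence.} By \eqref{PI}, the bound on $z$ bounds $y$, $\int_0^ty^2ds$ and $u_{nom}$. It then bounds
\begin{equation}\label{filter}
    u(t)=e^{-t/\epsilon}u(0)+\frac1\epsilon\int_0^te^{-(t-s)/\epsilon}u_{nom}(s)\,ds
\end{equation}
as well. The state $(y,u,\int_0^ty^2ds)$ is thus bounded, so the solution exists on $[0,\infty)$, and $\dot y$ is bounded by \eqref{plant}. Now $y^2$ is uniformly continuous and integrable on $[0,\infty)$, and any such function tends to zero (Barbalat's lemma, \cite[Lemma 8.2]{Khalil}). Hence $y\to0$, then $u_{nom}=\kappa(z)y\to0$, and finally $u\to0$ by \eqref{filter}.
\end{proof}

The constant $\alpha_1$ served only to bound $\rho$ on $[0,T]$, where $y$ is already confined to a known interval. The lower sector bound can therefore be relaxed.

\begin{corollary}\label{cor}
Theorem \ref{thm}, with the same conditions (i) and (ii), holds for every continuous $f(y)=\alpha(y)y$ such that
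\[
    -c_0(1+|y|^p)\le\alpha(y)\le\alpha_2\qquad\text{for all }y\in\mathbb{R},
\]
where $c_0,p\ge0$ are constants.
\end{corollary}

\begin{proof}
On $[0,T]$ we have $y^2\le2(a+\pi)$, so \eqref{barrier} holds with some $\bar\rho=O(a^{p/2})$. The first two terms of its last line are then $O(a^n\beta(a))$ for an integer $n\ge1+p/2$. With $\delta=\pi/(2n)$, \eqref{growth} gives
\[
    \frac{\beta(a+\pi/2)}{a^n\beta(a)}=\prod_{j=0}^{n-1}\frac{\beta(a+(j+1)\delta)}{a\,\beta(a+j\delta)}\to+\infty .
\]
So \eqref{barrier} again fails for large $a$, and $z$ is bounded. The convergence step is unchanged.
\end{proof}

\begin{remark}\label{borel}
Apart from the existence and continuation of solutions, continuity of $f$ was used only for the substitution rule
\[
    \int_{y(0)}^{y(t)}\phi(s)\,ds=\int_0^t\phi(y(s))\dot y(s)\,ds .
\]
For absolutely continuous $y$, this rule holds for continuous $\phi$ and is preserved under bounded pointwise limits. It therefore holds for every locally bounded Borel function $\phi$. Hence, if $f$ is merely Borel measurable and satisfies \eqref{sector}, the same proof shows that each locally absolutely continuous solution is bounded, and that $y,u,u_{nom}\to0$ whenever it is defined on $[0,\infty)$.
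\end{remark}

\begin{remark}
The function $V$ relies on $f$ being independent of time, as it is in \cite[Theorem 1]{Ps_actuator}. For linear $f$, \cite[Corollary 1]{Ps_actuator} also admits an arbitrary Nussbaum function as the gain. That separate result is not reproved here.
\end{remark}

\section{Examples}
\label{examples}

Both examples are analytic and involve no simulation.

\subsection{Sector-bounded system}

The nonlinear example of \cite{Ps_actuator} has $f(y)=3[1+2\sin(e^y)]y$, $b=1$, $\epsilon=0.1$, $\lambda=0.5$, $\beta(z)=e^{z^2/10}-1$, $y(0)=5$ and $u(0)=0$. Thus $\alpha_1=-3$, $\alpha_2=9$, $z(0)=12.5$, $V(0)\le28.75$ and $1+\bar\rho/\lambda=26$. For $a=13\pi/2$ we have
\[
    26(a+\pi)<613,\qquad \frac{\beta(a+\pi/2)}{\beta(a)}>e^{0.675\pi^2}>780,\qquad \beta(a)>e^{41}.
\]
The last line of \eqref{barrier} is then less than $642-16.7\,\beta(a)<0$. Consequently $z(t)<15\pi/2$ and $|y(t)|<\sqrt{15\pi}<6.9$ for all $t\ge0$.

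\subsection{System outside every finite sector}

For the bistable plant $f(y)=y-y^3$, the function $\alpha(y)=1-y^2$ has no lower bound, so \eqref{sector} fails. Corollary \ref{cor} applies with $\alpha_2=1$ and $p=2$. If $\epsilon(\lambda+1)\le1$ and $\beta$ satisfies (ii), for instance $\beta(z)=e^{z^2}-1$, the controller \eqref{PI} drives $y$ and $u$ to zero from all initial values and for every $b\ne0$.

\section{Conclusions}

In the coordinates $(y,\,y+\epsilon bu)$, the robustness theorem of \cite{Ps_actuator} reduces to the scalar inequality \eqref{energy}. The bound on the actuator time constant makes $V$ and $\rho$ nonnegative, and the growth of the gain provides a level that $z$ cannot reach. With the same growth condition, the argument includes the case $\epsilon(\lambda+\alpha_2)=1$ and nonlinearities for which $\alpha$ is bounded above by $\alpha_2$ and below by a polynomial.

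\end{document}
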